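# Implicit Determinant Regularization

Claude

*Autonomous unpublished manuscript*

## Abstract

Barrett and Dherin showed that each step of gradient descent implicitly penalizes the loss gradient, and predicted that this leads to flatter minima and lower test error. Their penalty vanishes at every minimum, so it does not say which minimum is preferred. We compute what it adds up to. For any smooth overparameterized model with square loss and any stable learning rate $h$, gradient descent fitting a small isotropic label perturbation is displaced from gradient flow, on average, down the gradient of $\log\det K-\log\det(I-hK/2)$. Here $K$ is the neural tangent kernel matrix.

For noiseless teacher labels and inputs with a density, we prove that every interpolator with $\det K=0$ equals the teacher in three classes of models: linear networks of any architecture, quadratic networks with a nonzero teacher, and two-layer analytic networks of width at most $\sqrt{d/3}$ in dimension $d$ whose teacher is not a ridge function.

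We then study repeated perturbation and retraining in the limit of small perturbations. For analytic models satisfying a boundedness and a connectivity hypothesis, the limiting diffusion reaches $\det K=0$ in finite expected time once $h$ is large relative to the parameter noise $\tau$. For diagonal linear networks with a stable $k$-sparse teacher and $h\ge3\tau$, exact recovery has a sharp threshold at $k+2\tau(d-k-1)/(h+2\tau)$ examples. Thus $k+1$ examples can suffice for gradient descent, while gradient flow with the same noise and weight decay fails below $d-1$. We give no polynomial bound on the time.

## 1 Introduction

The minima of an overparameterized network form a valley floor on which the training loss is constant and the test error is not. Barrett and Dherin (2021) proposed that the finite steps of gradient descent help to choose a good place on this floor. Using backward error analysis, they found that a step of size $h$ adds the penalty $\frac h4\|\nabla E\|^2$ to the loss $E$, which they named *implicit gradient regularization* (IGR). They predicted that this local effect accumulates into a preference for flat minima and improves test accuracy (their Predictions 2.2 and 2.3), and supported both predictions with experiments.

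Three questions stand between the penalty and the predictions. Which function on the valley floor does IGR decrease? Why should small values of that function generalize? Can the effect be strong enough to change how much data is needed?

We begin by summing the effect of discretization over a whole run that fits a small residual. The answer is the gradient of a log-determinant, with an explicit coefficient for every learning rate below the stability threshold (Theorem 3.2). Next, we show that the interpolators where this function equals $-\infty$ match the input gradient of the teacher at training points, although no such gradients were supplied (Theorem 4.1). In several classes of networks this forces zero test error (Theorem 4.2). Finally, we let the effect accumulate over many runs. We give conditions under which it carries an analytic model to such an interpolator in finite time (Theorem 5.1), find the sharp threshold for diagonal networks (Theorem 6.1), and verify the conditions for three further architectures (Theorem 7.1).

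## 2 The regularizer induced by a full run of gradient descent

Let $F(\theta,x)$ be a smooth model with parameters $\theta\in\mathbb R^m$. Let $f(\theta)\in\mathbb R^n$ collect its outputs on $n<m$ inputs $x_1,\dots,x_n$, and let $E(\theta)=\frac12\|f(\theta)-y\|^2$. Gradient descent is the iteration $\theta\mapsto\theta-h\nabla E(\theta)$, and $h=0$ stands for gradient flow. We write $\Pi_h(\theta,y')$ for the limit of training from $\theta$ on labels $y'$.

Let $J$ be the Jacobian of $f$ and $K=JJ^\top$. On the set of interpolators $\Gamma=\{f=y\}$, the Hessian of $E$ has the same nonzero eigenvalues as $K$. An interpolator is *stable* if $hK\prec2I$ and *singular* if $\det K=0$. The stable nonsingular interpolators form a manifold $M_h$ of dimension $m-n$. Let $P$ be the orthogonal projection onto its tangent space $\ker J$. Our regularizer is

$$R_h(\theta)=\log\det K(\theta)-\log\det\big(I-\tfrac h2K(\theta)\big).\tag{1}$$

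**Definition.** *Implicit determinant regularization (IDR) is the drift of gradient descent, relative to gradient flow, in the direction $-P\nabla R_h$.*

IGR stops acting when the residual reaches zero. To let it accumulate, we use the following *retraining cycle* $\theta\mapsto\theta^+$:

$$\theta'=\Pi_h(\theta,\,y+\varepsilon\xi),\qquad \theta^+=\Pi_h\Big(\big(1-\tfrac12\gamma\tau\varepsilon^2\big)\theta'+\varepsilon\sqrt\tau\,\xi',\;y\Big).\tag{2}$$

The vectors $\xi\in\mathbb R^n$ and $\xi'\in\mathbb R^m$ are bounded, independent, centered, have identity covariance, and are drawn afresh in each cycle. So we fit perturbed labels, shrink and perturb the weights as in Ash and Adams (2020), and refit the true labels. The constants $\tau\ge0$ and $\gamma\ge0$ measure parameter noise and weight decay.

We make four observations. 1) $R_h$ increases with every eigenvalue of $K$, so it measures sharpness. 2) It equals $-\infty$ at stable singular interpolators, and being singular is invariant under smooth reparameterization. 3) The label perturbations belong to the algorithm; the data will be noiseless. 4) Our limits send $\varepsilon$ to zero with $h$ fixed, so nothing is truncated in $h$.

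## 3 Second-order analysis of gradient descent

Fix $\theta\in M_h$ and evaluate $J,K,P$ and $H_a=\nabla^2f_a$ there. For $n\times n$ matrices $S$, define

$$B(S)=\sum_{a,b}S_{ab}\,PH_a\nabla f_b,\qquad W(S)=h\sum_{l\ge0}A^lSA^l,\qquad A=I-hK.$$

For $h=0$, set $W(S)=\int_0^\infty e^{-tK}Se^{-tK}dt$. With $N_h=K^{-1}(2I-hK)^{-1}$, we have

$$W(S)=SN_h\ \text{ if }SK=KS,\qquad (N_h-N_0)K^{-1}=\tfrac h2N_h,\qquad P\nabla R_h=4B(N_h).\tag{3}$$

The first two identities are scalar computations on eigenvalues. The third follows from $dR_h=2\operatorname{tr}(N_h\,dK)$ and $\nabla K_{ab}=H_a\nabla f_b+H_b\nabla f_a$. All error terms in this section are uniform on compact subsets of $M_h$.

**Lemma 3.1.** *Let $\|u\|+\|\delta\|=O(\varepsilon)$ and $e=\delta-Ju$. For small $\varepsilon$, training from $\theta+u$ on $y+\delta$ converges to a point $\theta+\Delta$ that fits these labels. Moreover $\Delta=u+J^\top K^{-1}e+O(\varepsilon^2)$, and*

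$$P\Delta=Pu+\sum_a(K^{-1}e)_aPH_au+B\big(K^{-1}ee^\top K^{-1}-W(ee^\top)K^{-1}\big)+O(\varepsilon^3).\tag{4}$$

*Proof.* Let $\theta^{(l)}$ be the iterates and $r_l=f(\theta^{(l)})-y-\delta$. Then

$$r_0=-e+O(\varepsilon^2),\qquad r_{l+1}=\big(I-hK(\theta^{(l)})\big)r_l+O(\|r_l\|^2).$$

Choose $c$ with $\|A\|<c<1$. Induction gives $r_l=O(\varepsilon c^l)$ and $\theta^{(l)}-\theta=O(\varepsilon)$, which proves convergence. It follows that $r_{l+1}=Ar_l+O(\varepsilon^2c^l)$, and hence

$$r_l=-A^le+O\big((l+1)\varepsilon^2c^l\big),\qquad \theta^{(l)}-\theta=u+J^\top K^{-1}(I-A^l)e+O(\varepsilon^2).$$

Since $PJ^\top=0$, the tangential part of step $l$ is

$$-hPJ(\theta^{(l)})^\top r_l=-h\sum_a(r_l)_aPH_a(\theta^{(l)}-\theta)+O(\varepsilon^3c^l).$$

Substitute the two expansions and sum over $l$, using $h\sum_lA^l=K^{-1}$. This gives (4). For $h=0$, replace the sums by integrals. ∎

**Theorem 3.2.** *For every smooth model and every $\theta\in M_h$, the solutions $\theta_{GD}=\Pi_h(\theta,y+\varepsilon\xi)$ and $\theta_{GF}=\Pi_0(\theta,y+\varepsilon\xi)$ satisfy*

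$$\mathbb E[\theta_{GD}-\theta_{GF}]=-\frac{h\varepsilon^2}{8}P\nabla R_h(\theta)+O(\varepsilon^3),$$

$$\mathbb E[R_h(\theta_{GD})-R_h(\theta_{GF})]=-\frac{h\varepsilon^2}{8}\|P\nabla R_h(\theta)\|^2+O(\varepsilon^3).$$

*Proof.* By Lemma 3.1, $\theta_{GD}-\theta_{GF}=O(\varepsilon^2)$. Both points fit the same labels, so $J(\theta_{GD}-\theta_{GF})=O(\varepsilon^3)$. By (4) and (3), the mean tangential difference is, up to $O(\varepsilon^3)$,

$$-\varepsilon^2B\big((N_h-N_0)K^{-1}\big)=-\tfrac{h\varepsilon^2}{2}B(N_h)=-\tfrac{h\varepsilon^2}{8}P\nabla R_h.$$

A Taylor expansion of $R_h$ gives the second formula. ∎

**Remark 3.3.** This drift is accumulated IGR. In terms of the residual $r$, the penalty of Barrett and Dherin is $\frac h4r^\top Kr$. Its gradient, projected onto $\ker J$ at the current iterate, is $\frac h2B(rr^\top)$ to leading order. Summing along the run with time step $h$ and averaging gives $\frac{h\varepsilon^2}{8}P\nabla R_h$.

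Next, we iterate the cycle. Let $\theta^\varepsilon_j$ be the state after $j$ cycles from $\theta_0\in M_h$. Let $\theta_t$ be the diffusion on $M_h$ that starts at $\theta_0$ and has generator

$$\mathcal L=\frac\tau2\Delta_{M_h}-\Big\langle\frac{h+\tau}4P\nabla R_h+\frac{\gamma\tau}2P\theta,\ \nabla\Big\rangle.\tag{5}$$

It is defined up to its *lifetime* $\zeta\le\infty$, the supremum of its exit times from compact subsets of $M_h$.

**Theorem 3.4.** *Fix $T<\infty$ and a compact $Q\subset M_h$ containing $\theta_0$. Along any sequence $\varepsilon\to0$, the processes can be coupled so that $\theta^\varepsilon_{\lfloor t/\varepsilon^2\rfloor}\to\theta_t$ in probability, uniformly for $t\le T$ up to the exit of $\theta_t$ from $Q$.*

*Proof.* Let $\theta+u$ be the starting point of the second run in (2), and let $e=-Ju$. Lemma 3.1, applied to the first run, gives

$$e=-\varepsilon(\xi+\sqrt\tau J\xi')+O(\varepsilon^2),\qquad Pu=\varepsilon\sqrt\tau P\xi'+O(\varepsilon^2),$$

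$$\mathbb E[Pu]=\varepsilon^2B(K^{-2}-N_hK^{-1})-\tfrac12\gamma\tau\varepsilon^2P\theta+O(\varepsilon^3).$$

For the second run, insert $u=Pu-J^\top K^{-1}e$ into (4):

$$P(\theta^+-\theta)=Pu+\sum_a(K^{-1}e)_aPH_aPu-B\big(W(ee^\top)K^{-1}\big)+O(\varepsilon^3).$$

The middle term has mean $O(\varepsilon^3)$ because $JP=0$. Also $\mathbb E[ee^\top]=\varepsilon^2(I+\tau K)+O(\varepsilon^3)$, and (3) gives $K^{-2}-2N_hK^{-1}=-hN_h$. Therefore

$$\mathbb E[P(\theta^+-\theta)]=-\varepsilon^2\big((h+\tau)B(N_h)+\tfrac12\gamma\tau P\theta\big)+O(\varepsilon^3).$$

The second moment of $P(\theta^+-\theta)$ is $\varepsilon^2\tau P+O(\varepsilon^3)$. Projection onto the tangent space is a chart of $M_h$ whose Christoffel symbols vanish at $\theta$. So $\mathbb E\,g(\theta^+)-g(\theta)=\varepsilon^2\mathcal Lg(\theta)+O(\varepsilon^3)$ for smooth $g$.

Take a smooth compactly supported $\chi:M_h\to[0,1]$ equal to $1$ near $Q$. Modify the chain so that it performs a cycle with probability $\chi^2$ and otherwise stays put. Its jumps are $O(\varepsilon)$, and its rescaled conditional means and covariances converge uniformly to the coefficients of $\chi^2\mathcal L$. The associated stochastic differential equation has smooth, compactly supported coefficients and is well posed. These conditions imply weak convergence of paths (Ethier and Kurtz, 1986, Theorem 7.4.1). Skorokhod representation gives the coupling, and the modification has no effect near $Q$. ∎

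When $\tau=0$, gradient descent follows $\dot\theta=-\frac h4P\nabla R_h$ and gradient flow does not move. So in this limit the label perturbations act only through discretization. When $\tau>0$, the diffusion is reversible for the measure

$$d\pi=e^{-\kappa R_h-\gamma\|\theta\|^2/2}\,d\mathrm{vol},\qquad\kappa=\frac12+\frac h{2\tau}.\tag{6}$$

At $h=0$, this is the unnormalized Bayesian posterior, with Occam factor $(\det K)^{-1/2}$. The learning rate raises the exponent of that factor.

## 4 Singular interpolators and test error

From now on, the inputs have a joint density and $y_i=F_*(x_i)$ for a smooth teacher $F_*$. Statements about the data hold almost surely.

Suppose $\theta_*$ represents the teacher and the functions $\partial_{\theta_j}F(\theta_*,\cdot)$ span a space of dimension $k$. Then $\theta_*$ is singular as soon as $n>k$. We prove converses to this fact. Call $I\subset\{1,\dots,n\}$ a *circuit* at $\theta$ if the rows of $J(\theta)$ indexed by $I$ are minimally dependent. They then satisfy

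$$\sum_{i\in I}c_i\nabla_\theta F(\theta,x_i)=0,\qquad\text{with all }c_i\ne0.\tag{7}$$

**Theorem 4.1.** *For any smooth model, almost surely, every interpolator $\theta$ and every circuit $I$ at $\theta$ satisfy $\nabla_xF(\theta,x_i)=\nabla F_*(x_i)$ for all $i\in I$. In particular, this holds for at least $n-\operatorname{rank}K(\theta)$ inputs.*

*Proof.* Fix $I$ and let $\Psi(\theta,x_I)=(F(\theta,x_i)-F_*(x_i))_{i\in I}$. The zeros of $\Psi$ at which its full derivative is onto form a manifold. By Sard's theorem, almost every $x_I$ is a regular value of the projection of this manifold to the inputs. Over a regular value, $\partial_\theta\Psi$ is onto at every point of the manifold.

If $I$ is a circuit at an interpolator, then $\partial_\theta\Psi$ is not onto, so the full derivative is not onto either. Some $c\neq0$ therefore annihilates both $\partial_\theta\Psi$ and $\partial_x\Psi$. The first condition forces all $c_i\ne0$. The second says that $c_i(\nabla_xF(\theta,x_i)-\nabla F_*(x_i))=0$ for each $i$. Finally, every row outside a fixed basis of rows lies in a circuit. ∎

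**Theorem 4.2.** *In each of the following cases, almost surely every singular interpolator satisfies $F(\theta,\cdot)=F_*$ everywhere.*

*(a) $F(\theta,x)=\langle\beta(\theta),x\rangle$ for any smooth map $\beta$, and $F_*$ is linear.*

*(b) $F(Z,x)=\|Z^\top x\|^2$ with $Z\in\mathbb R^{d\times q}$, and $F_*(x)=x^\top G_*x$ with $0\ne G_*\succeq0$.*

*(c) $F(\theta,x)=\sum_{j\le q}a_j\sigma(w_j\cdot x+b_j)$ on $\mathbb R^d$, where $\sigma$ is analytic and not affine and $d\ge3q^2$. The teacher is analytic, and its gradients span a space $V_*$ of dimension $d_*\ge2$.*

*Proof.* Let $I$ be a circuit and $N=|I|$. Case (a) is immediate from Theorem 4.1.

(b) Equation (7) reads $\sum_ic_ix_ix_i^\top Z=0$. If $N\le d$, the $x_i$ are independent, so $x_i^\top Z=0$ and $y_i=0$ for $i\in I$. This has probability zero. Hence these inputs span $\mathbb R^d$. By Theorem 4.1 they lie in the kernel of $ZZ^\top-G_*$.

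(c) Discard the neurons with $a_j=0$. Let $V$ be the span of the remaining $w_j$, with dimension $\rho\le q$. Let $S_{ji}=\sigma'(w_j\cdot x_i+b_j)$ for $i\in I$, and let $L$ be the column space of $S$, with dimension $\ell$. Equation (7) and Theorem 4.1 give

$$\sum_{i\in I}c_iS_{ji}\,(x_i,1)=0\ \text{ for each }j,\qquad \nabla F_*(x_i)=\sum_ja_jS_{ji}w_j\ \text{ for }i\in I.\tag{8}$$

Almost surely, any $d+1$ or fewer inputs are affinely independent, and the gradients of $F_*$ at any $d_*$ or fewer inputs are linearly independent. The second relation shows that $S\neq0$. The first then gives $N>d$, and the second gives $V_*\subset V$. Thus $F(\theta,\cdot)-F_*$ depends only on the projection of $x$ onto $V$.

Suppose this difference is not identically zero. The projections of the $x_i$, $i\in I$, lie in the analytic set

$$Y=\big\{z\in V:\ F(\theta,z)=F_*(z),\ \ (\sigma'(w_j\cdot z+b_j))_j\in L\big\}.$$

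The first condition gives $\dim Y\le\rho-1$. The second gives $\dim Y\le\ell$, because $z\mapsto(\sigma'(w_j\cdot z+b_j))_j$ has countable fibers on $V$.

Fix $I$, $\rho$, $\ell$ and the set of remaining neurons. We bound the dimension of the set of all such configurations by choosing their parts in order.

| Choice | Dimension at most |
|---|---|
| the space $V\supset V_*$ | $(\rho-d_*)(d-\rho)$ |
| the weights $a_j,b_j$, $w_j\in V$, and the space $L$ | $m_0=q(q+2)+q^2/4$ |
| the vector $c$, up to scale | $N-1$ |
| the projections of the $x_i$ onto $V$ | $N\min(\rho-1,\ell)$ |
| the projections of the $x_i$ onto $V^\perp$ | $(N-\ell)(d-\rho)$ |

The last row holds because the earlier choices determine $S$. The first relation in (8) is then a linear system of rank $\ell$ in each coordinate of $V^\perp$.

Put $e=\rho-\ell$. Using $d_*\ge2$ and $N>d$, the total minus $Nd$ is

$$(e-d_*)(d-\rho)-N\max(e-1,0)+m_0-1\ \le\ -(d-\rho)+m_0-1.$$

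This is negative, since $q\ge2$ and $d\ge3q^2\ge m_0+q$. The configurations form a locally closed analytic set of dimension less than $Nd$, which is a countable union of manifolds. So the inputs $x_I$ that occur form a null set. ∎

**Remark 4.3.** Some hypothesis is needed to pass from Theorem 4.1 to Theorem 4.2. If $F=(\theta\cdot x)^2$ and $F_*=0$, every $\theta$ orthogonal to the inputs is a singular interpolator.

## 5 Convergence to singular interpolators

The function $R_h$ can have many local minima, and the singular set can be very degenerate. The next theorem needs no assumption about either. Let $\mathcal C$ be the connected component of $M_h$ containing $\theta_0$.

**Theorem 5.1.** *Let $f$ be real analytic. Suppose that $\mathcal C$ is bounded, and that a path of stable interpolators joins $\theta_0$ to a singular one. If $h\ge2m\tau>0$, then*

$$\mathbb E\,\zeta<\infty\qquad\text{and}\qquad\det K(\theta_t)\to0\ \text{ almost surely as }t\uparrow\zeta.$$

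This follows from two results in the appendix. Proposition A.2 shows that the diffusion is transient. Proposition A.1 shows that transience forces it to reach the singular set in finite expected time.

**Corollary 5.2.** *Under these hypotheses, for all $T,\delta>0$,*

$$\liminf_{\varepsilon\to0}\ \mathbb P\big(\det K(\theta^\varepsilon_j)\le\delta\text{ for some }j\le T/\varepsilon^2\big)\ge1-\mathbb E\,\zeta/T.$$

*If the model is also covered by Theorem 4.2, then $F(\theta,\cdot)\to F_*$ locally uniformly as $\det K(\theta)\to0$ in $\mathcal C$.*

*Proof.* On $\{\zeta\le T\}$, the diffusion reaches $\det K\le\delta/2$ strictly before $\zeta$. Apply Theorem 3.4 with compact sets exhausting $\mathcal C$, and then Markov's inequality. The second claim holds because $\overline{\mathcal C}$ is compact and all its singular points represent $F_*$. ∎

We say that *exact recovery holds* if $\mathbb E\,\zeta<\infty$ and, almost surely, $F(\theta_t,\cdot)\to F_*$ locally uniformly as $t\uparrow\zeta$. The horizon $T$ in Corollary 5.2 does not depend on the accuracy $\delta$, and the stopping rule $\det K\le\delta$ uses only training data.

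## 6 IDR in a diagonal linear model

Barrett and Dherin illustrated IGR with the model $abx$. Its $d$-dimensional version is $F=\langle\beta,x\rangle$ with $\beta_j=a_jb_j$. Let the teacher $\beta_*$ have support $S$ of size $k$, where $1\le k<n<d$, and let $X$ be the $n\times d$ data matrix. Then $K=X\operatorname{diag}(a_j^2+b_j^2)X^\top$. The minimum-norm representation of the teacher has kernel $K_*=2X\operatorname{diag}(|\beta_*|)X^\top$.

**Theorem 6.1.** *Let $\tau>0$. Assume either that $h\ge3\tau$ and $hK_*\prec2I$, or that $h=0$ and $\gamma>0$. Set*

$$n_c(h)=k+\frac{2\tau}{h+2\tau}\,(d-k-1).$$

*For almost all data and every $\theta_0\in M_h$:*

*(i) If $n>n_c(h)$, exact recovery holds.*

*(ii) If $n<n_c(h)$, then $\zeta=\infty$ almost surely, and $\beta(\theta_t)$ converges in law to a distribution with a density on $\{X\beta=y\}$. In particular, the error does not tend to zero.*

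The proof is in Appendix A.4. For gradient flow, $n_c=d-1$ at every noise level. For a stable $h\ge3\tau$ with $h>2\tau(d-k-2)$, gradient descent recovers the teacher from $k+1$ examples. This is the smallest number that identifies a $k$-sparse vector, since any $k$ coordinates can fit $k$ examples.

## 7 IDR in neural networks

**Theorem 7.1.** *Let $h\ge2m\tau>0$. For almost all data, exact recovery holds in each of the following settings.*

*(a) **Matrix factorization.** The model is $\langle UV^\top,x\rangle$ with $x\in\mathbb R^{d\times d}$, $U,V\in\mathbb R^{d\times q}$ and $q\ge2d$. The teacher has a stable factorization with factors of rank $r\ge1$. We take $n>r(2d-r)$ and any $\theta_0\in M_h$.*

*(b) **Quadratic networks.** The model is $\|Z^\top x\|^2$ with $Z\in\mathbb R^{d\times q}$ and $q\ge d$. The teacher is a stable $Z_*$ of rank $r\ge1$. We take $n>rd-r(r-1)/2$ and any $\theta_0\in M_h$.*

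*(c) **Two-layer networks started in the kernel regime.** The model and teacher are as in Theorem 4.2(c), with $\inf\sigma'>0$. The teacher is a network with $q_*$ neurons, the width is $q=2(g+q_*)$, and $q_*(d+2)<n\le g(d-g)$. Let $\theta^A$ consist of pairs of neurons $(\pm A,w_j,b_j)$, with fixed biases and fixed linearly independent $w_j$. Given $C_0>0$, take $A$ large enough, any interpolator $\theta_0$ with $\|\theta_0-\theta^A\|\le C_0/A$, and $h$ below a positive threshold depending on $\theta_0$ and the data.*

In (c), the value $n=q_*(d+2)+1$ is allowed whenever $g>q_*$. The starting points are of the kind produced by lazy training (Chizat et al., 2019). In all three cases, one example more than the teacher's degrees of freedom suffices.

*Proof.* By Corollary 5.2, it is enough to check boundedness and connectivity.

(a, b) In (a), stack $U$ and $V$ into one matrix $Z$. In both cases, $f$ and $K$ are linear functions of $G=ZZ^\top$. Write $Z_0=G_0^{1/2}O$, where $O$ has orthonormal rows, and let $G_*$ be the Gram matrix of the teacher. The path

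$$Z_t=\big((1-t)G_0+tG_*\big)^{1/2}O$$

consists of stable interpolators. At its end, the tangent features span a space of dimension $r(2d-r)$ in (a) and $rd-r(r-1)/2$ in (b). So the endpoint is singular.

In (a), $M_h$ is bounded because $\operatorname{tr}K\ge\|x_1V\|^2+\|x_1^\top U\|^2$ and $x_1$ is invertible. In (b), $\Gamma$ is bounded because the inputs span $\mathbb R^d$.

(c) Write $t_{ij}=w_j\cdot x_i+b_j$. Then $\operatorname{tr}K\ge\sum_{i,j}\big(\sigma(t_{ij})^2+a_j^2\sigma'(t_{ij})^2\big)$. Since $\inf\sigma'>0$ and the $(x_i,1)$ span $\mathbb R^{d+1}$, the set $M_h$ is bounded.

As $A\to\infty$, the map $\phi_A(v)=f(\theta^A+v/A)$ converges in $C^1$ on bounded sets to a linear map $J_0$. The functions $\sigma'(w_j\cdot x+b_j)(u\cdot x)$, with $j\le g$ and $u\perp w_1,\dots,w_g$, span a space of dimension $g(d-g)\ge n$, because $\sigma'$ is not constant. They are analytic, so almost surely $J_0$ is invertible on some $n$-dimensional space $\mathcal U$ of hidden-weight directions of the first $g$ pairs. Hence, for large $A$ and bounded $v,z$, the equation $\phi_A(v+u)=z$ has a unique solution $u$ in a fixed large ball of $\mathcal U$, depending continuously on $(v,z)$. Also, $\theta_0$ is nonsingular.

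We build a path of interpolators in four stages.

1. Move $v$ linearly from $A(\theta_0-\theta^A)$ to $0$, solving for $u$ with $z=y$.
2. The last $q_*$ pairs now cancel. Shrink their output weights to zero, and move their hidden weights to those of the teacher.
3. Raise one output weight in each of these pairs to $t$ times the teacher's, for $t\in[0,1]$, solving for $u$ with $z=(1-t)y$. At $t=1$ we have $u=0$.
4. The first $g$ pairs now cancel. Shrink their output weights to zero, and move their hidden weights onto a teacher neuron.

At the endpoint, the tangent features span at most $q_*(d+2)<n$ dimensions. The path is compact, so it is stable for all small $h$. ∎

## 8 Related work

**Backward error analysis:** The calculation of Barrett and Dherin (2021) has been extended to mini-batches (Smith et al., 2021), to higher orders (Rosca et al., 2023) and to momentum (Cattaneo and Shigida, 2025). These works describe steps or finite stretches of a trajectory. Second-order expansions of a fully trained network, close to Lemma 3.1 and including the dependence on $h$, appear in Roberts, Yaida and Hanin (2022). What we add is the identification of the mean effect with the gradient of (1). For diagonal networks, Nacson et al. (2022), Even et al. (2023) and Sanyal et al. (2026) study how the step size changes the solution of a single run.

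**Noise on the manifold of minima:** Label noise redrawn at every step decreases the trace of the Hessian (Blanc et al., 2020; Li et al., 2022). At finite step size it decreases a multiple of the second term of (1) (Damian et al., 2021). Recovery guarantees for this mechanism use $O(k\log d)$ examples for sparse vectors (Li et al., 2022) and $Crd$ examples for low-rank matrices (Stéphanovitch and Stromme, 2026). Theorem 3.4 uses the same kind of slow limit. Li et al. also found that isotropic parameter noise gives Brownian motion with a log-determinant drift, which corresponds to $h=0$ in (5). There the strength of the drift is tied to the diffusion, and Theorem 6.1 shows that it is too weak for sparse recovery. Chen et al. (2023) study the attraction of SGD to simpler subnetworks on which its transverse noise vanishes.

**Flatness and determinants:** Flatness as a volume goes back to Hochreiter and Schmidhuber (1997). The determinant of $K$ appears in the interpolating information criterion (Hodgkinson et al., 2023). For diagonal models it resembles the cost of sparse Bayesian learning, whose noiseless global minima are the sparsest solutions (Wipf and Rao, 2004). Other notions of flatness can fail to imply generalization (Dinh et al., 2017; Wen et al., 2023). Cooper (2021) used Sard's theorem to exclude singular interpolators for generic labels. Theorem 4.1 instead varies the inputs and keeps the labels tied to the teacher. The role of singularities in Bayesian learning is the subject of Watanabe (2009), from whom we borrow the use of monomial coordinates.

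## 9 Discussion

In the settings studied here, the chain proposed by Barrett and Dherin can be proved link by link. Discreteness decreases a specific measure of sharpness, the interpolators where that measure equals $-\infty$ represent the teacher, and the learning rate can decide whether training reaches them.

The results have limits. They concern the square loss and small perturbations, and the recovery theorems concern the retraining cycle rather than a single run. We do not follow the dynamics beyond the first singular kernel. The expected time is finite but may be very large, so the gain over earlier recovery results is in sample size and not in computation. We prove the separation from gradient flow only for diagonal networks. For deep nonlinear networks, Theorems 3.2, 4.1 and 5.1 apply under their stated hypotheses, but they yield matching input gradients rather than zero test error. Noisy teachers and bounds on $\mathbb E\,\zeta$ are natural next questions.

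## A Appendix

### A.1 Facts from potential theory

Let $\tau>0$, $p=m-n$, $D=\det K$ and $D_h=\det(I-hK/2)$. The density in (6) is $(D_h/D)^\kappa e^{-\gamma\|\theta\|^2/2}$. A *test function* is a Lipschitz function with compact support in $\mathcal C$, and gradients below are taken along $\mathcal C$. Set $\mathcal E(g)=\int\|\nabla g\|^2d\pi$. For compact $A\subset\mathcal C$, let $\operatorname{cap}(A)$ be the infimum of $\mathcal E(g)$ over test functions with $g\ge1$ on $A$.

We use the following standard facts about a reversible elliptic diffusion on a connected manifold (Grigor'yan, 1999; Fukushima et al., 2011).

**(F1)** If every compact set has capacity zero, the diffusion is *recurrent* and $\zeta=\infty$. If in addition $\pi(\mathcal C)<\infty$, its law converges to $\pi/\pi(\mathcal C)$. If some compact set has positive capacity, the diffusion is *transient*: almost surely it leaves every compact set for good as $t\uparrow\zeta$.

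**(F2)** In the transient case, the Green function $\mathcal G$ of $\frac2\tau\mathcal L$ with pole $\theta_0$ is locally integrable and is bounded outside every neighborhood of $\theta_0$. It satisfies

$$\mathbb E\,\zeta=\frac2\tau\int\mathcal G\,d\pi,\qquad\mathbb P(\theta_t\text{ hits }A)\le\operatorname{cap}(A)\sup_A\mathcal G.$$

It is the increasing limit of the Green functions $\mathcal G_\Omega$ of relatively compact smooth domains, and $\mathcal E(\min(\mathcal G_\Omega,t))\le t$ for $t>0$.

### A.2 Transience implies a singular kernel in finite time

**Proposition A.1.** *Let $f$ be analytic, $\mathcal C$ bounded and $\kappa\ge2$. If the diffusion is transient, then $D(\theta_t)\to0$ almost surely as $t\uparrow\zeta$, and $\mathbb E\,\zeta<\infty$.*

*Proof. Step 1: the diffusion does not exit through the stability threshold alone.* Fix $\delta>0$ and consider the compact set $A=\{\theta\in\mathcal C:D\ge\delta,\ \eta'\le D_h\le\eta\}$, where $0<\eta'<\eta$. Use the test function $\chi(D)\psi(D_h)$. Here $\chi$ rises from $0$ at $\delta/2$ to $1$ at $\delta$. The function $\psi$ equals $1$ on $[\eta',\eta]$, is supported in $[\eta'/2,2\eta]$, and satisfies $|\psi'(s)|\le2/s$. On the support, the density of $\pi$ is at most $C_\delta D_h^2$. Thus

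$$\operatorname{cap}(A)\le C_\delta\operatorname{vol}\{\theta\in\mathcal C:\ D\ge\delta/2,\ D_h\le2\eta\}.\tag{9}$$

The set $\mathcal C\cap\{D\ge\delta/2\}$ is relatively compact in the nonsingular part of $\Gamma$, so it has finite volume. Hence the right side of (9) tends to zero with $\eta$, uniformly in $\eta'$.

By (F2), $D_h(\theta_t)$ is almost surely bounded away from zero at the times when $D(\theta_t)\ge\delta$. At those times the path lies in a compact set, which it eventually leaves. Since $\delta$ was arbitrary, $D(\theta_t)\to0$.

*Step 2: monomial coordinates.* We use three published results.

- A compact subanalytic set of dimension $p$ is the image of a compact analytic $p$-manifold under an analytic map (Bierstone and Milman, 1988, Theorem 0.1).
- Locally, a nonzero analytic function becomes a monomial after a proper analytic change of variables, which is an isomorphism off the zero set and whose Jacobian is a monomial times a nonvanishing function (Hironaka's theorem; Watanabe, 2009, Theorem 2.3).
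- The fibers of an analytic map, restricted to a relatively compact subanalytic set, have a bounded number of components (Bierstone and Milman, 1988, Theorem 3.14).

Apply the first result to $\overline{\mathcal C}$. In each chart, apply the second to the product of $D$, $D_h$ and the Gram determinant of the parameterization. Components on which this product vanishes identically cover a null subset of $\mathcal C$ and are discarded. Analytic factors of a monomial are monomials up to nonvanishing factors.

We obtain finitely many analytic maps $\varphi:[-1,1]^p\to\overline{\mathcal C}$ that cover $\mathcal C$ up to a null set. Off the coordinate hyperplanes, each is an immersion into $\mathcal C$, with bounded multiplicity by the third result. Each pulls $\pi$ back to a measure

$$d\tilde\pi\asymp\prod_i|u_i|^{e_i}\,du.$$

If $e_i<0$, then $D\circ\varphi$ vanishes on $\{u_i=0\}$, since $D$ is the only factor with a negative power.

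*Step 3: measure is controlled by capacity.* Let $g\ge1$ on $A$ be a test function. If $e_i<0$, then $g\circ\varphi$ vanishes near $\{u_i=0\}$. The one-dimensional Hardy inequality in $u_i$ gives

$$\int(g\circ\varphi)^2u_i^{-2}\,d\tilde\pi\le C\int|\partial_i(g\circ\varphi)|^2d\tilde\pi\le C\,\mathcal E(g).$$

Let $0<r\le1$. The part of $\varphi^{-1}(A)$ where $|u_i|<r$ for some such $i$ therefore has measure at most $Cr^2\mathcal E(g)$. The remaining part has measure at most $Cr^{-\nu}$, for a fixed $\nu>0$. So

$$\pi(A)\le C\big(r^{-\nu}+r^2\operatorname{cap}(A)\big).$$

*Step 4: the lifetime.* We use the level-set method of Maz'ya (2011). By (F2), $\operatorname{cap}\{\mathcal G_\Omega\ge t\}\le1/t$. Taking $r=t^{1/(\nu+2)}$ and letting $\Omega$ increase gives

$$\pi\{\mathcal G>t\}\le Ct^{-\nu/(\nu+2)}\qquad(0<t\le1).$$

This is integrable at $t=0$. Since $\mathcal G$ is integrable near its pole and bounded elsewhere, $\int\mathcal G\,d\pi<\infty$. ∎

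### A.3 A large learning rate implies transience

**Proposition A.2.** *If a path of stable interpolators joins $\theta_0$ to a singular one and $h\ge2m\tau$, then $\kappa\ge2$ and the diffusion is transient.*

*Proof.* We have $\kappa\ge m+\frac12>2$. Stop the path at its first singular point $z_*$, so that the rest of it lies in $\mathcal C$. Set $r(z)=c\,\sigma_{\min}(J(z))$. For a small constant $c$, this function is $\frac1{10}$-Lipschitz on a ball containing a neighborhood of the path.

*Local patches.* Let $z\ne z_*$ lie on the path and $r=r(z)$. On $\|v\|\le10$, the map $v\mapsto J(z)^+(f(z+rv)-y)/r$ is within $O(c)$ of $I-P(z)$ in $C^1$, where $J^+$ is the pseudoinverse. So $\Gamma$ is, near $z$, a graph of slope at most $\frac1{10}$ over the tangent space. Let $U(z)$ be the part of this graph over the tangent ball of radius $2r$. It contains all points of $\Gamma$ within distance $2r$ of $z$, and lies within distance $3r$ of $z$.

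On $U(z)$ we have $0<D\le Cr^2$. After decreasing $c$, all these patches are uniformly stable, by compactness of the path. Thus $U(z)\subset\mathcal C$, and the density of $\pi$ there is at least $c'r^{-2\kappa}$. The Poincaré inequality for volume holds on $U(z)$ with constant $Cr^2$.

*A chain of patches.* Put $z_0=\theta_0$ and $r_j=r(z_j)$. Let $z_{j+1}$ be the last point of the path at distance $r_j$ from $z_j$. It exists because $\|z_*-z_j\|\ge10r_j$. For $l>j$ we have $\|z_l-z_j\|\ge r_j$, and so $r_l\le2\|z_l-z_j\|$. The Euclidean balls with centers $z_j$ and radii $r_j/4$ are therefore disjoint, which gives

$$\sum_jr_j^m<\infty.$$

Patches $U_j=U(z_j)$ that share a point have comparable radii, so the same disjointness shows that they have bounded overlap. Consecutive patches intersect in a set of volume at least $c'r_j^p$.

*Positive capacity.* Let $g$ be a test function with volume average $g_j$ on $U_j$. Since $r_j\to0$, we have $g_j=0$ for large $j$. The Poincaré inequality and the bound on the density give

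$$|g_j-g_{j+1}|^2\le Cr_j^{2-p+2\kappa}\int_{U_j\cup U_{j+1}}\|\nabla g\|^2d\pi.$$

The exponent is $3-p+h/\tau\ge m$. Summing and applying Cauchy–Schwarz gives $g_0^2\le C\,\mathcal E(g)$. Hence $\operatorname{cap}(\overline{U_0})>0$. ∎

### A.4 Proof of Theorem 6.1

Almost surely, every $n\times n$ minor of $X$ is nonzero and $y$ is outside the span of any $k-1$ columns. Put

$$\alpha=\frac h{2\tau},\qquad\omega=d-n-\alpha(n-k).$$

Then $n>n_c$ is equivalent to $\omega<1$, and $n<n_c$ is equivalent to $\omega>1$. If $h>0$, then $\kappa\ge2$, and $M_h$ is bounded because $\operatorname{tr}K\ge c\|\theta\|^2$.

Let $s_j=a_j^2+b_j^2$ and $c_j=(a_j^2-b_j^2)/2$, so that $c_j+\mathrm i\beta_j=(a_j+\mathrm ib_j)^2/2$. Then $s_j=2\sqrt{c_j^2+\beta_j^2}$ and $dc_j\,d\beta_j=s_j\,da_j\,db_j$. The sets $\{s_j=0\}$ have codimension two in $M_h$ and are null. By the coarea formula, on each of the finitely many sheets of these coordinates,

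$$d\pi\ \propto\ D^{-\alpha}D_h^\kappa\,e^{-\gamma\sum_js_j/2}\prod_j\frac{dc_j}{s_j}\ d\beta.\tag{10}$$

Here $d\beta$ is Lebesgue measure on $\{X\beta=y\}$. By the Cauchy–Binet formula, $D$ is comparable to the product of the $n$ largest $s_j$.

**(i)** Suppose $\omega<1$, which forces $h>0$. Interpolate the squares of $(a_j\pm b_j)/\sqrt2$ linearly to the values $2\max(\pm\beta_{*j},0)$, keeping signs. Both $f$ and $K$ are affine along this path. So it lies in $\mathcal C$ until it ends at a stable representation $\theta_*$ of the teacher, with $s_j=0$ off $S$.

Choose a small open set $U\subset\mathcal C$ near $\theta_*$ on which all $s_j$ are bounded away from zero. For $0<t\le1$, define $T_t:U\to\mathcal C$ by

$$\beta\mapsto\beta_*+t(\beta-\beta_*),\qquad c_j\mapsto tc_j\ \ (j\notin S),\qquad c_j\mapsto c_j\ \ (j\in S).$$

This multiplies $(a_j,b_j)$ by $\sqrt t$ off $S$ and moves the other coordinates smoothly near $\theta_*$. Hence $\|\partial_tT_t\|\le Ct^{-1/2}$ and $D\circ T_t\asymp t^{n-k}$. By (10), $T_t$ scales $\pi$ by a factor comparable to $t^\omega$.

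A test function $g$ vanishes at $T_t\theta$ for small $t$. Integrating along $t\mapsto T_t\theta$ and using Cauchy–Schwarz gives

$$g(\theta)^2\le C\int_0^1t^{-\omega}dt\int_0^1t^{\omega-1}\|\nabla g(T_t\theta)\|^2dt.$$

The first integral is finite. Therefore

$$\int_Ug^2d\pi\le C\int_0^1\frac{dt}t\int_{T_tU}\|\nabla g\|^2d\pi\le C\,\mathcal E(g),$$

because a point can lie in $T_tU$ only when $t\asymp s_j$ for $j\notin S$. The diffusion is transient. Proposition A.1 and Theorem 4.2(a) now give exact recovery.

**(ii)** Suppose $\omega>1$. Consider a dyadic box $t_j\le s_j<2t_j$, and let $I$ index the $n$ largest $t_j$. Parameterize $\{X\beta=y\}$ by the coordinates outside $I$. Since $|c_j|,|\beta_j|\le t_j$, formula (10) gives

$$\pi(\text{box})\le Ce^{-\gamma\sum_jt_j/2}\prod_{j\in I}t_j^{-\alpha}\prod_{j\notin I}t_j.$$

The $k$ largest $t_j$ are bounded below, since $y$ has positive distance from the span of any $k-1$ columns. Let $s_{(n)}$ be the $n$-th largest of the $s_j$. Summing over boxes gives, for $t\le1$,

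$$\pi\{t/2\le s_{(n)}\le t\}\le Ct^\omega\log^n(2/t).\tag{11}$$

Large values of $t_j$ are controlled by boundedness if $h>0$, and by $\gamma>0$ if $h=0$. The same sums show that $\pi(\mathcal C)<\infty$.

Let $\psi$ be Lipschitz, equal to $0$ on $(-\infty,\frac12]$ and to $1$ on $[1,\infty)$. Consider the test functions

$$g=\psi(s_{(n)}/t)\ \psi(D_h/\eta)\ \psi(2-\eta\|\theta\|).$$

They equal $1$ on any given compact set when $t$ and $\eta$ are small. Since $\|\nabla s_{(n)}\|^2\le4s_{(n)}$, the first factor contributes at most $Ct^{\omega-1}\log^n(2/t)$ to $\mathcal E(g)$, by (11). For fixed $t$, the contribution of the second factor tends to zero with $\eta$, as in (9); it is absent when $h=0$. The third contributes at most $C\eta^2\pi(\mathcal C)$.

Letting $\eta\to0$ and then $t\to0$ shows that every compact set has capacity zero. By (F1), $\zeta=\infty$ and the law of $\theta_t$ converges to $\pi/\pi(\mathcal C)$. By (10), the image of this measure under $\beta$ has a density on $\{X\beta=y\}$. ∎
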